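# ERLANG'S FORMULA AND THE LOSS MODEL M|G|c|c WITH CATASTROPHES

Claude

*Autonomous unpublished manuscript*

The loss model M|G|c|c with constant arrival rate $\lambda$, general service times and catastrophes that empty all servers is considered. The catastrophes may form any point process independent of the customers. Let $L$ be the loss probability, in steady state or averaged over a finite interval that starts with an empty system. Let $a$ be $\lambda$ times the mean time for which an admitted customer actually holds a server. It is proved that $L$ is at least Erlang's value $E_c(a)$, with strict inequality for $c\ge2$. For given $c\ge2$ and $a>0$, with infinite service times allowed, the possible steady-state values of $L$ are exactly $E_c(a)<L<a/(a+c)$. For Poisson catastrophes they are exactly $E_c(a)<L\le(a/(1+a))^c$. The lower bound remains true when a Poisson stream of partial catastrophes is added. It follows from a new inequality for the transient probabilities of the classical model M|G|c|c.

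**Introduction.** A main use of infinite-server models is to decide how many channels a system needs. Without catastrophes this question has a complete answer. By the theorem of Sevastyanov [1] (see also Takács [2]), a system with $c$ servers, Poisson arrivals and load $\rho$ loses the fraction

$$E_c(\rho)=\frac{\rho^c/c!}{e_c(\rho)},\qquad e_c(\rho)=\sum_{n=0}^c\frac{\rho^n}{n!},$$

of its customers, whatever the shape of the service time distribution. König and Matthes [3] extended this to dependent successive holding times at each server, with different servers independent.

Catastrophes make the holding times at different servers dependent. In [4], Kerobyan studied infinite-server models with general service times and with homogeneous and non-homogeneous catastrophes, motivated in part by failures of all channels of a network. Formula (27) of [4] shows that with Poisson catastrophes the stationary number of busy servers in M|G|∞ is mixed Poisson and depends on the whole service distribution. Insensitivity is therefore lost. This raises the question of what Erlang's formula still says about a system with finitely many channels.

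For exponential service, Markov chain methods apply; see Economou and Fakinos [5]. For general service one needs the transient behavior of M|G|c|c, which is usually treated by approximation. In [6], Jagerman proposed substituting the mean of the infinite-server model into Erlang's formula. Massey and Whitt [7] analyzed the error of this modified offered load approximation for exponential service. Davis, Massey and Whitt [8] found numerically that time-dependent blocking can be very sensitive to the service distribution. A similar sensitivity under preemption was observed by Yang, Fu, Wu and Zukerman [9].

Among exact results for general service, Sonderman [10] proved monotonicity properties of the number of admitted customers. Wolff and Wang [11] proved that the loss probability is convex in the number of servers. The conservation arguments of Sobel [12] and Heyman [13] give $(1-c/a)^+\le L\le a/(a+c)$. These arguments remain valid under catastrophes, but their lower bound is zero throughout the usual design range $a\le c$.

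In this paper we show that the best possible lower bound in terms of $c$ and $a$ is Erlang's formula itself. Thus, with two or more servers, a planner who inserts the true arrival rate and the true mean holding time into Erlang's formula always underestimates the loss. This holds for every service distribution and every catastrophe process independent of the traffic. We also find the exact range of the error.

The proof has two main steps. Theorem 1 shows that the mean number of admitted customers is concave in the number of initially busy servers. Theorem 2 combines this with the transient law of M|G|∞ to bound the transient probabilities of M|G|c|c. Theorems 3, 4 and 5 then treat arbitrary, Poisson and partial catastrophes.

**2º. Model description.** Customers arrive at $c\ge1$ servers according to a Poisson process with rate $\lambda>0$. A customer who finds a free server is admitted, and any other customer is lost. Service times are independent identically distributed (i.i.d.) copies of a random variable (r.v.) $S\in(0,\infty]$ with distribution function $B$, independent of the arrivals. No moment or smoothness condition is imposed. Put

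$$m(t)=\lambda\int_0^t(1-B(x))\,dx,\qquad W(\alpha)=\frac1{1-E_c(\alpha)}=\frac{e_c(\alpha)}{e_{c-1}(\alpha)}. \tag{1}$$

Here $m(t)$ is the mean number of busy servers at time $t$ in the initially empty model M|G|∞. Let $N_0(t)$ be the number of busy servers in the initially empty model M|G|c|c without catastrophes, and put

$$u(t)=\mathbb P\{N_0(t)<c\}\ge e^{-\lambda t}.$$

A catastrophe removes all customers present. The catastrophe epochs form a locally finite random set, independent of the arrivals and service times. We consider two regimes.

* *Finite regime.* The system is empty at time $0$, and is observed at an independent epoch distributed uniformly on $(0,T)$. The catastrophe process is arbitrary. For example, it may be deterministic or non-homogeneous Poisson.
* *Stationary regime.* Customers arrive on the whole line. The catastrophes form a stationary point process which almost surely has infinitely many points on both half-lines. The system is observed at time $0$, and its state is determined by the arrivals since the last catastrophe.

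In both regimes, let $N$ be the number of busy servers at the observation epoch, and define

$$L=\mathbb P\{N=c\},\qquad a=\frac{\mathbb EN}{1-L}. \tag{2}$$

Because arrivals are Poisson, $L$ is the loss probability. In the finite regime, $a/\lambda$ is the mean total busy time of the servers in $(0,T)$ divided by the mean number of admitted customers. In the stationary regime, $a/\lambda$ is the mean holding time of an admitted customer, by Little's formula.

Let $\ell$ be the length of the catastrophe-free interval containing the observation epoch, and let $Z$ be the time remaining until its end. In the finite regime, $0$ and $T$ count as endpoints of such intervals. In both regimes:

* given $\ell$, the r.v. $Z$ is uniform on $(0,\ell)$;
* given $(\ell,Z)$, the r.v. $N$ has the law of $N_0(\ell-Z)$.

We need one property of Erlang's formula. Since $W(\alpha)=1+\alpha E_{c-1}(\alpha)/c$, it amounts to the known convexity of lost traffic [14]. A short proof is included.

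**Lemma 1.** *For $c\ge2$, the function $W$ is strictly convex on $(0,\infty)$.*

***Proof.*** Suppose $W''(\alpha_0)=0$ for some $\alpha_0>0$, and let $r+s\alpha$ be the tangent at $\alpha_0$. Then $\alpha_0$ is a root of multiplicity at least three of the polynomial

$$e_c(\alpha)-(r+s\alpha)e_{c-1}(\alpha)=\sum_{n=0}^{c-1}(1-r-sn)\frac{\alpha^n}{n!}+(1-sc)\frac{\alpha^c}{c!}.$$

This polynomial is not zero, and its coefficients change sign at most twice. That contradicts Descartes' rule of signs. Hence $W''$ has constant sign. The sign is positive because $W(\alpha)=1+\alpha^c/c!+O(\alpha^{c+1})$ near zero. ∎

**3º. Model Analysis: Number of Admitted Customers.** In this section the arrival epochs are a fixed finite subset of an interval $(t,T]$. We also allow a more general holding rule. Customers carry i.i.d. marks $\omega$, and a customer admitted at time $s$ leaves at time $\varphi(s,\omega)\in(s,\infty]$, where

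$$\varphi(s,\omega)\ \text{ is nondecreasing in } s. \tag{3}$$

Ordinary service corresponds to $\varphi(s,\omega)=s+S$.

Server $j$ first becomes available at a *release time* $x_j\in[t,\infty]$. An initially free server has $x_j=t$. Random release times are taken independent of the marks.

**Theorem 1.** *Under condition (3):*

*(i) The mean number of admitted customers is nonincreasing in each release time.*

*(ii) Fix a probability distribution on $[t,\infty]$. Let $v_n$ be the mean number of admitted customers when $n$ servers have i.i.d. release times with this distribution and the other $c-n$ are initially free. Then $v_0,v_1,\dots,v_c$ is a concave sequence.*

***Proof.*** *Step 1: recursion for two servers.* Let $c=2$, and let the arrival epochs be $\tau_1<\dots<\tau_M$. Describe each server by the index of the first arrival for which it is available, using $M+1$ if there is none. A server that takes arrival $i$ acquires the index

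$$D_i=\min\{j>i:\ \tau_j\ge\varphi(\tau_i,\omega)\},\qquad \min\emptyset=M+1.$$

If the same mark is used for all $i$, then $D_i$ is nondecreasing in $i$, by (3). Let $D_i'$ be defined in the same way from an independent mark.

Let $V(x,y)$ be the mean number of admissions when the indices are $x$ and $y$. This function is symmetric, $V(M+1,M+1)=0$, and

$$V(x,y)=1+\mathbb E\,V\big(D_x,\max(y,x+1)\big),\qquad x\le y,\quad x\le M. \tag{4}$$

We claim that $V(x,y)\ge V(x',y')$ whenever $x\le x'$ and $y\le y'$. Use downward induction on $\min(x,y)$. Sorting both pairs preserves their order, so assume $x\le y$ and $x'\le y'$. If $x'=M+1$, then $V(x',y')=0$. Otherwise apply (4) to both pairs with the same mark. The resulting pairs are again ordered, and all their entries exceed $x$. This proves the claim.

*Step 2: a representation of $V$.* For $1\le i\le M$, define

$$q_i=1+\mathbb E\,V(D_i,D_i')-\mathbb E\,V(D_i,i+1).$$

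Clearly $q_M=1$. For $i<M$ and $y\ge i+1$, formula (4) and monotonicity give

$$V(y,i+1)=1+\mathbb E\,V\big(\max(y,i+2),D'_{i+1}\big)\le1+\mathbb E\,V(y,D_i').$$

Averaging over $y=D_i$ shows that $q_i\ge0$.

Let $g_i(x)$ be the probability that a server with index $x$, working alone, takes arrival $i$. Thus $g_i(x)=0$ for $x>i$, $g_i(i)=1$, and $g_i(x)=\mathbb E\,g_i(D_x)$ for $x<i$. Put $G(x)=\sum_{i=1}^M g_i(x)$, so that $G(x)=1+\mathbb E\,G(D_x)$ for $x\le M$. We show that

$$V(x,y)=G(x)+G(y)-\sum_{i=1}^M q_i\,g_i(x)g_i(y). \tag{5}$$

Denote the right side by $\widetilde V(x,y)$, and again use downward induction on $\min(x,y)$. Both sides vanish at $(M+1,M+1)$. If $x<y$, only indices $i\ge y>x$ contribute to the sum, and so

$$\widetilde V(x,y)=1+\mathbb E\,\widetilde V(D_x,y)=1+\mathbb E\,V(D_x,y)=V(x,y).$$

If $x=y\le M$, the independence of $D_x$ and $D_x'$ gives

$$\widetilde V(x,x)=2-q_x+\mathbb E\,\widetilde V(D_x,D_x')=1+\mathbb E\,V(D_x,x+1)=V(x,x).$$

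The middle equality uses the induction hypothesis and the definition of $q_x$. This proves (5).

Let $X,X',Y,Y'$ be independent random indices, with $X'$ distributed as $X$ and $Y'$ as $Y$. By (5),

$$2\,\mathbb EV(X,Y)-\mathbb EV(X,X')-\mathbb EV(Y,Y')=\sum_{i=1}^M q_i\big(\mathbb Eg_i(X)-\mathbb Eg_i(Y)\big)^2\ge0. \tag{6}$$

*Step 3: any number of servers.* The number of admissions does not depend on which free server a customer takes. We may therefore use the classical device of ordered entry (compare [11]). Select two servers, and offer them a customer only when the other $c-2$ are busy. Give each customer two independent marks, one for each group of servers. This does not change the law of the number admitted.

Condition on the release times and marks belonging to the group of $c-2$ servers. The admissions of that group are then fixed. The selected pair receives a fixed sequence of arrivals with i.i.d. marks, so Steps 1 and 2 apply to it. This gives (i) for $c\ge2$. For $c=1$, use $V(x,M+1)$.

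For (ii), let $1\le n\le c-1$. In the group of $c-2$ servers, take $n-1$ servers with random release times and $c-1-n$ free servers. Apply (6) conditionally, with $X$ the index of a server with a random release time and $Y$ the index of a free server. Taking expectations gives $2v_n-v_{n+1}-v_{n-1}\ge0$. ∎

By conditioning, Theorem 1 also holds for random arrival epochs with finite mean number that are independent of the marks and release times.

**4º. Model Analysis: Transient Probabilities.** We return to Poisson arrivals and ordinary service.

**Theorem 2.** *For the initially empty model M|G|c|c and every $T>0$,*

$$\int_0^T\frac{\mathbb P\{N_0(t)<c\}}{1-E_c(m(T-t))}\,dt\ \le\ T\ \le\ \int_0^T\frac{\mathbb P\{N_0(t)<c\}}{1-E_c(m(T))}\,dt. \tag{7}$$

The left inequality is the main one. To prove it, fix $T$. For $0\le t\le T$ and a configuration $x$ of at most $c$ points in $(t,\infty]$, let $A_t(x)$ be the mean number of admissions in $(t,T]$ when the customers present at time $t$ leave at the epochs $x$. Points are counted with multiplicity, and $0\le A_t(x)\le\lambda T$.

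Let $Y_t$ be the configuration of departure epochs of the customers present at time $t$ in the initially empty model M|G|∞. It is a Poisson point process with total mean $m(t)$. Given $|Y_t|=n$, its points are therefore i.i.d., with a law that does not depend on $n$. Put

$$p_n(t)=e^{-m(t)}\frac{m(t)^n}{n!},\qquad F(t)=\sum_{n=0}^{c-1}p_n(t),\qquad H(t)=\mathbb E\big[A_t(Y_t);\,|Y_t|\le c\big].$$

For $t>0$ we have $H=\sum_{n=0}^cp_nv_n$, where $v_n(t)=\mathbb E[A_t(Y_t)\mid |Y_t|=n]$.

The next lemma is a general-service counterpart of the error formula of Massey and Whitt [7].

**Lemma 2.** *The function $H$ is Lipschitz on $[0,T]$, and for almost every $t$*

$$H'(t)=-\lambda F(t)-m'(t)\,p_c(t)\,v_c(t). \tag{8}$$

***Proof.*** Let $0\le t<t+h\le T$. In the infinite-server model, let $Y$ be the configuration of customers present at both $t$ and $t+h$. Consider three further classes of customers:

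1. those present at $t$ who leave by $t+h$, with mean number $d$;
2. those who arrive in $(t,t+h]$ and stay beyond $t+h$, with mean number $f$;
3. those who arrive and leave within $(t,t+h]$, with mean number $\lambda h-f$.

These classes and $Y$ are independent Poisson processes. Moreover,

$$d=\lambda\int_0^t\mathbb P\{s<S\le s+h\}\,ds\le\lambda h,\qquad f-d=m(t+h)-m(t).$$

On $\{|Y_t|\le c\}$, start the loss system at time $t$ from $Y_t$, and feed it the same arrivals and service times. Let $X$ be its state at $t+h$, and let $K$ be its number of admissions in $(t,t+h]$. The Markov property gives

$$H(t)=\mathbb E\big[K+A_{t+h}(X);\,|Y_t|\le c\big].$$

The term with $K$ equals $\lambda hF(t)+O(h^2)$. All error terms here are uniform in $t$.

The three classes together contain two or more customers with probability $O(h^2)$. Outside this event, the quantities

$$A_{t+h}(X)\mathbf 1\{|Y_t|\le c\}\quad\text{and}\quad A_{t+h}(Y_{t+h})\mathbf 1\{|Y_{t+h}|\le c\}$$

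can differ in only two cases. If $|Y|=c$ and there is a customer of class 2, they equal $A_{t+h}(Y)$ and $0$, respectively. If $|Y|=c$ and there is a customer of class 1, they equal $0$ and $A_{t+h}(Y)$. Therefore

$$H(t)-H(t+h)=\lambda hF(t)+(f-d)\,\mathbb E\big[A_{t+h}(Y);\,|Y|=c\big]+O(h^2).$$

In particular, $H$ is Lipschitz. Since $\mathbb P\{Y\ne Y_{t+h}\}\le\lambda h$, the last expectation is $p_c(t+h)v_c(t+h)+O(h)$. Divide by $h$ and let $h\downarrow0$ with $t+h$ fixed. This gives (8). ∎

***Proof of Theorem 2.*** By Theorem 1(ii), the sequence $v_n(t)$ is concave in $n$. Hence

$$v_n\ge\frac nc\,v_c+\Big(1-\frac nc\Big)v_0.$$

Multiply by $p_{c-1}p_n$ and sum over $0\le n\le c$. Using $\sum_{n\le c}np_n=mF$ and $mp_{c-1}=cp_c$, we get

$$p_{c-1}H\ \ge\ Fp_cv_c+\big[p_{c-1}(F+p_c)-Fp_c\big]v_0. \tag{9}$$

Put $w(t)=W(m(t))=(F+p_c)/F$. Almost everywhere, $F'=-m'p_{c-1}$ and $(F+p_c)'=-m'p_c$, so

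$$w'=m'\,\frac{p_{c-1}(F+p_c)-Fp_c}{F^2}.$$

Since $m'\ge0$, formulas (8) and (9) give

$$\Big(\frac HF\Big)'=-\lambda+m'\,\frac{p_{c-1}H-Fp_cv_c}{F^2}\ \ge\ -\lambda+w'v_0. \tag{10}$$

The unknown function $v_c$ has cancelled. The remaining function is

$$v_0(t)=A_t(\emptyset)=\lambda\int_0^{T-t}u(s)\,ds.$$

The functions $H/F$, $w$ and $v_0$ are Lipschitz on $[0,T]$. Also $H(T)=v_0(T)=0$, $H(0)=v_0(0)$ and $F(0)=w(0)=1$. Integrating (10), and then integrating by parts, we obtain

$$\lambda T\ \ge\ v_0(0)+\int_0^Tw'(t)v_0(t)\,dt=\lambda\int_0^Tw(t)\,u(T-t)\,dt.$$

This is the left inequality in (7).

The right inequality follows from a comparison of the type used by Sonderman [10]. Replacing $S$ by $\min(S,T)$ does not change the admissions in $(0,T]$, and makes the load equal to $m(T)$. By Sevastyanov's theorem [1, 2], the resulting system has a stationary version, which admits $\lambda T(1-E_c(m(T)))$ customers in $(0,T]$ on average. By Theorem 1(i), the initially empty system admits at least as many on average. ∎

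**Remark 1.** No one-sided comparison of $u(t)$ with $1-E_c(m(t))$ holds at all individual times. Take M|D|1|1 with unit service time and $\lambda\ge2$. For $t\ge1$ we have $1-E_1(m(t))=1/(1+\lambda)$. However, $u(1)=e^{-\lambda}$ is smaller than this value, while $u(1+1/\lambda)\ge e^{-1}$ is larger.

**5º. Model Analysis: Loss Probability.** We now apply Theorem 2 between consecutive catastrophes.

**Theorem 3.** *In the finite and the stationary regime, for every service distribution and every catastrophe process allowed in 2º,*

$$\frac1{1-L}\ \ge\ \mathbb E\big[W(m(Z))\mid N<c\big],\qquad L\le\mathbb E\big[E_c(m(\ell))\big]. \tag{11}$$

*Moreover,*

$$E_c(a)\ \le\ L\ \le\ \frac a{a+c}. \tag{12}$$

*Both inequalities in (12) are equalities for $c=1$ and are strict for $c\ge2$. If $\rho=\lambda\,\mathbb ES<\infty$, then also $L\le E_c(\rho)$.*

***Proof.*** We have $\mathbb P\{N<c\mid\ell,Z\}=u(\ell-Z)$, and $Z$ is uniform on $(0,\ell)$ given $\ell$. Apply (7) with $T=\ell$. The left inequality gives

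$$\mathbb E\big[W(m(Z));\,N<c\big]=\mathbb E\Big[\frac1\ell\int_0^\ell u(t)\,W(m(\ell-t))\,dt\Big]\le1.$$

The right inequality gives $\mathbb P\{N<c\mid\ell\}\ge1-E_c(m(\ell))$. This proves (11). Since $E_c$ is increasing and $m\le\rho$, it also proves the last assertion.

Counting the admitted customers who are still present gives

$$\mathbb EN_0(t)=\int_0^tu(s)\,m'(t-s)\,ds,\qquad \int_0^\ell\mathbb EN_0(t)\,dt=\int_0^\ell u(s)\,m(\ell-s)\,ds. \tag{13}$$

Consequently $\mathbb EN=\mathbb E[m(Z);\,N<c]$, that is,

$$a=\mathbb E\big[m(Z)\mid N<c\big].$$

For $c=1$, definition (2) gives $L=a/(1+a)$, so both bounds in (12) are equalities.

Let $c\ge2$. The r.v. $m(Z)$ is positive, and for every $\varepsilon>0$ it is smaller than $\varepsilon$ with positive probability. The same is true given $N<c$, because $u>0$. Hence $m(Z)$ is not constant given $N<c$. By (11), Lemma 1 and Jensen's inequality,

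$$\frac1{1-L}>W(a)=\frac1{1-E_c(a)},$$

and so $L>E_c(a)$. Finally, $\mathbb P\{0<N<c\}>0$, so $cL<\mathbb EN=a(1-L)$. This last step is the conservation argument of [12, 13]. ∎

**Remark 2.** Independence between the catastrophes and the customers cannot be dropped. If $c\ge2$ and the system is emptied whenever it becomes full, then $L=0$ although $a>0$.

We turn to the Poisson catastrophes of [4].

**Theorem 4.** *Let the catastrophes be Poisson with rate $\nu>0$, and consider the stationary regime. Then*

$$a=\lambda\int_0^\infty e^{-\nu x}(1-B(x))\,dx,$$

$$1-\Big(\int_0^\infty\frac{\nu e^{-\nu t}\,dt}{1-E_c(m(t))}\Big)^{-1}\ \le\ L\ \le\ \int_0^\infty\nu^2te^{-\nu t}E_c(m(t))\,dt. \tag{14}$$

*For $c\ge2$,*

$$E_c(a)\ <\ L\ \le\ \Big(\frac a{1+a}\Big)^c. \tag{15}$$

*For fixed $c\ge2$, $\lambda$ and $a>0$, every value allowed by (15) occurs for some $\nu$ and $B$.*

***Proof.*** The r.v. $Z$ and $\ell-Z$ are independent and exponential with rate $\nu$. Hence $Z$ is independent of $N$, and (11) becomes (14). The lower bound in (15) is part of Theorem 3.

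For the upper bound we use binomial moments, in the manner of Takács [15]. Put $\beta_k=\mathbb E\binom Nk$, so that $\beta_0=1$ and $\beta_{c+1}=0$.

Assign each set of $k+1$ customers present at time $0$ to its most recently admitted member. A customer who found $n<c$ others on arrival is assigned at most $\binom nk$ sets, and none if it has already left. A customer admitted at time $-x$ is still present with probability $e^{-\nu x}(1-B(x))$, independently of the state it found. Integrating over the Poisson arrivals gives

$$\beta_{k+1}\le\mathbb E\Big[\binom Nk;\,N<c\Big]\;\lambda\int_0^\infty e^{-\nu x}(1-B(x))\,dx.$$

For $k=0$ this is an equality, which proves the formula for $a$. In general it reads

$$\binom ck\frac L{a^k}\le\frac{\beta_k}{a^k}-\frac{\beta_{k+1}}{a^{k+1}}.$$

Summing over $0\le k\le c$ gives $L(1+1/a)^c\le1$.

To see that all values occur, fix $0\le\theta<1$ and put $\nu=(1-\theta)\lambda/a$. Take exponential service with rate $\mu=\theta\lambda/a$, where $\mu=0$ means $S=\infty$. Then $\lambda/(\mu+\nu)=a$. The balance equations for the binomial moments are

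$$\big((k+1)\mu+\nu\big)\beta_{k+1}=\lambda\Big(\beta_k-\binom ckL\Big),\qquad 0\le k\le c.$$

They give

$$\frac1L=\sum_{k=0}^c\binom cka^{-k}\prod_{j=0}^{k-1}(1+j\theta).$$

The right side is continuous in $\theta$. It equals $(1+1/a)^c$ at $\theta=0$ and tends to $1/E_c(a)$ as $\theta\uparrow1$. ∎

**Corollary.** *Fix $c\ge2$, $\lambda$ and $a>0$. Over all service distributions and stationary catastrophe processes of 2º that give this value of $a$, the set of values of $L$ is exactly the open interval $\big(E_c(a),\,a/(a+c)\big)$. Stationary renewal catastrophes suffice to obtain every value.*

***Proof.*** By Theorems 3 and 4, it remains to obtain the values between $(a/(1+a))^c$ and $a/(a+c)$. Take $S=\infty$. Poisson catastrophes with rate $\lambda/\alpha$ then give the pair

$$(L,\mathbb EN)=\big(L_\alpha,\ \alpha(1-L_\alpha)\big),\qquad L_\alpha=\Big(\frac\alpha{1+\alpha}\Big)^c.$$

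This pair tends to $(0,0)$ as $\alpha\to0$ and to $(1,c)$ as $\alpha\to\infty$.

Let $0<\alpha_1<a<\alpha_2$. Take renewal catastrophes whose gaps are a mixture of exponential laws with rates $\lambda/\alpha_1$ and $\lambda/\alpha_2$. The stationary time since the last catastrophe is a mixture of the same two laws, and its weights can be chosen freely. Every convex combination of the two corresponding pairs therefore occurs.

Exactly one such combination satisfies $\mathbb EN=a(1-L)$, because the numbers $(\alpha_i-a)(1-L_{\alpha_i})$, $i=1,2$, have opposite signs. Its value of $L$ is continuous in $(\alpha_1,\alpha_2)$. It tends to $L_a$ as $\alpha_1,\alpha_2\to a$, and to $a/(a+c)$ as $\alpha_1\to0$ and $\alpha_2\to\infty$. The intermediate value theorem completes the proof. ∎

For example, with $c=10$ and $a=5$, Erlang's formula gives a loss of about $1.84\%$. The true loss is always larger. Its supremum is about $16.15\%$ for Poisson catastrophes and $1/3$ for general stationary catastrophes.

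**Remark 3.** The lower bound in (14) uses only the law of $m(Z)$, which is the mixing law of the stationary infinite-server model with catastrophes. It can be written as

$$\frac L{1-L}\ \ge\ \mathbb E\,\frac{m(Z)^c}{c!\,e_{c-1}(m(Z))}.$$

The loss system holds no more customers than the infinite-server system, so $L\le\mathbb E[m(Z)^c]/c!$. Hence, for fixed $B$ and $\nu$, the ratio of $L$ to the lower bound in (14) tends to one as $\lambda\to0$. If instead $\nu\to0$ with $\lambda$ and $B$ fixed and $\rho<\infty$, both bounds in (14) tend to $E_c(\rho)$.

**6º. Model Analysis: Partial Catastrophes.** Now add a Poisson stream of *partial catastrophes* with finite rate $\sigma$, independent of everything else. They have i.i.d. severities distributed as a r.v. $\xi\in[0,1]$. A partial catastrophe of severity $\xi$ removes each customer present independently with probability $\xi$. Each customer is thus removed at rate $\kappa=\sigma\,\mathbb E\xi$, but removals can be simultaneous.

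In this section $N_0$, $u$ and $A_t$ refer to the model with partial catastrophes only, and

$$m(t)=\lambda\int_0^te^{-\kappa x}(1-B(x))\,dx. \tag{16}$$

Total catastrophes are as in 2º, and $L$ and $a$ are still defined by (2).

**Theorem 5.** *With Poisson partial catastrophes, the left inequality in (7) holds with $m$ given by (16). In both regimes $L\ge E_c(a)$, with strict inequality for $c\ge2$. If $\kappa>0$, the model with partial catastrophes only satisfies*

$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb P\{N_0(t)=c\}\,dt\ \ge\ E_c(m(\infty)). \tag{17}$$

***Proof.*** A configuration now lists the scheduled completion epochs of the customers present. Let $Y_t$ be this configuration in the initially empty model M|G|∞ in which customers are removed *independently*, each at rate $\kappa$. It is a Poisson point process with total mean (16). Define $p_n$, $F$, $v_n$ and $H$ as in 4º.

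*Concavity.* Condition on the epochs and severities of the partial catastrophes in $(t,T]$. Let a customer's mark consist of its service time and independent indicators saying which of these catastrophes would strike it. If admitted at time $s$, it leaves at the earlier of $s+S$ and the first strike after $s$. This rule satisfies (3). The actual release times of the initially busy servers are conditionally i.i.d. Theorem 1(ii) therefore applies conditionally, and $v_n(t)$ is concave in $n$.

*Differential inequality.* Let $\widetilde A_t(x)$ be the mean number of admissions in $(t,T]$ when, during $(t,t+h]$ only, partial catastrophes are replaced by independent removals at rate $\kappa$. Under independent removals the holding times are i.i.d. The calculation in Lemma 2 applies to them and gives

$$\mathbb E\big[\widetilde A_t(Y_t);|Y_t|\le c\big]-H(t+h)=\lambda hF(t)+\big(m(t+h)-m(t)\big)p_c(t+h)v_c(t+h)+O(h^2). \tag{18}$$

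Suppose $x$ has no point in $(t,t+h]$. Two or more arrivals, partial catastrophes or independent removals occur in this interval with probability $O(h^2)$. The first-order contributions of arrivals to $\widetilde A_t$ and $A_t$ are equal. Hence

$$\widetilde A_t(x)-A_t(x)=\kappa h\sum_j\big[A_{t+h}(x^{(j)})-A_{t+h}(x)\big]-\sigma h\,\mathbb E\big[A_{t+h}(x^*)-A_{t+h}(x)\big]+O(h^2).$$

Here $x^{(j)}$ is $x$ without its $j$-th point, and $x^*$ is the configuration left by one partial catastrophe. For these configurations $A_{t+h}=A_t+O(h)$.

For any other $x$ we still have $\widetilde A_t(x)-A_t(x)=O(h)$, and $Y_t$ has a point in $(t,t+h]$ with probability at most $\lambda h$. Averaging over $Y_t$ therefore gives

$$\mathbb E\big[\widetilde A_t(Y_t);|Y_t|\le c\big]-H(t)=h\sum_{n=1}^cp_n\Big[\kappa n(v_{n-1}-v_n)-\sigma\,\mathbb E(v_{n-J_n}-v_n)\Big]+O(h^2), \tag{19}$$

where $J_n$, given $\xi$, is binomial with parameters $n$ and $\xi$.

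By concavity, $v_{n-j}-v_n\le j(v_{n-1}-v_n)$ for $0\le j\le n$. Also $\sigma\,\mathbb EJ_n=\kappa n$. The sum in (19) is therefore nonnegative, and it is bounded uniformly in $t$. Subtracting (18) from (19) shows that $H$ is Lipschitz and that

$$H'\ge-\lambda F-m'p_cv_c\quad\text{almost everywhere.}$$

*Conclusion.* Only this side of (8) was used in (10). The model with partial catastrophes is time-homogeneous, so $v_0(t)=\lambda\int_0^{T-t}u(s)\,ds$ as before. The left inequality in (7) follows.

A customer admitted at time $s$ is present at time $t$ with probability $e^{-\kappa(t-s)}(1-B(t-s))$, independently of the past. Thus (13) holds with $m$ given by (16), and the proof of the lower bound in Theorem 3 applies unchanged.

Finally, $W(m(\cdot))$ is nondecreasing, so the left inequality in (7) gives $W(m(s))\int_0^{T-s}u(t)\,dt\le T$ for $0<s<T$. Divide by $T$, let $T\to\infty$, and then let $s\to\infty$. This proves (17). ∎

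**Remark 4.** By Sevastyanov's theorem, $E_c(m(\infty))$ is the loss probability when customers are removed independently at rate $\kappa$. Inequality (17) therefore says that synchronizing the removals through Poisson partial catastrophes, at the same rate per customer, never reduces the long-run loss.

The proofs use a constant arrival rate, and time-dependent arrivals are not covered. The ranges in Theorem 4 and the Corollary are exact when $c$ and $a$ are prescribed. Finding the extremal service distributions when $\lambda$ and $\nu$ are also both prescribed remains open.
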